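# Tight Query Bounds for Quantum Rényi Entropies of Order at Least Three, with Applications to Largest Eigenvalue Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries are needed to estimate the Rényi entropy $H_\alpha(\rho)$ of an $n$-dimensional quantum state within additive error $\epsilon$. The oracle is a unitary preparing a purification of $\rho$, together with its inverse and their controlled versions. For every fixed $\alpha\ge3$ and every $\epsilon$ between $n^{-1/4}$ and a small constant, we prove that the answer is
$$\Theta\big(n^{\frac32-\frac{3}{2\alpha}}/\epsilon^{\frac{3}{2\alpha}}\big).$$
Earlier lower bounds were at most linear in $n$, and our result shows that a published near-linear upper bound is false for every $\alpha>3$. We also prove that min-entropy takes $\Theta(n^{3/2}/\epsilon)$ queries for all sufficiently small $\epsilon$. The lower bounds come from an adversary argument on holomorphic functions of a random matrix. The algorithm accumulates a power sum as a phase and reduces the contribution of each large eigenvalue modulo $2\pi$.

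## I. Introduction

**Motivations.** The Rényi entropies of a density operator $\rho$ are
$$H_\alpha(\rho)=\frac{1}{1-\alpha}\log\operatorname{Tr}\rho^\alpha,\qquad H_\infty(\rho)=-\log\lambda_{\max}(\rho).$$
They measure the mixedness of $\rho$ and the entanglement of its purifications. Wang, Zhang, and Li [1] built a framework for estimating them from coherent access, aiming at the optimal joint dependence on dimension and precision. For all $\alpha>1$ they stated the bound $\widetilde{\mathcal O}(n/\epsilon^{1+1/\alpha})$ [1, Corollary 5].

Xiong, Gao, Wang, and Li [4] recently reported a mistake in its proof. For $\alpha\ge3$, the best remaining upper bound is $\widetilde{\mathcal O}(n^{3/2-3/(2\alpha)}/\epsilon)$ [3], [4]. The best lower bounds [5], [6] are square roots of sample lower bounds. That approach cannot go beyond $n$ at constant precision, because $\mathcal O(n^2)$ copies suffice [9]. It has therefore been unclear whether large orders are harder than von Neumann entropy, and whether the factor $1/\epsilon$ is needed.

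**Contributions.** We answer both questions in the model of Definition 1 below.

**Theorem 1 (Main theorem).** *Fix $\alpha\ge3$ and let $n$ be sufficiently large. For suitable constants $C_\alpha,\epsilon_\alpha>0$, the query complexity of estimating $H_\alpha(\rho)$ within additive error $\epsilon$ with probability $2/3$ is*

- *$\mathcal O\big(n^{\frac32-\frac3{2\alpha}}/\epsilon^{\frac3{2\alpha}}\big)$ when $n^{-\frac{\alpha-1}{3\alpha-1}}\le\epsilon\le1$ (Theorem 3), and*
- *$\Omega\big(n^{\frac32-\frac3{2\alpha}}/\epsilon^{\frac3{2\alpha}}\big)$ when $C_\alpha/n\le\epsilon\le\epsilon_\alpha$ (Theorem 4).*

*In particular, the bounds match whenever $n^{-1/4}\le\epsilon\le\epsilon_\alpha$.*

Some restriction on $\epsilon$ is necessary in the upper bound, since the known lower bound $\Omega(n^{1/2-1/(2\alpha)}/\epsilon)$ [6] eventually exceeds it. For $\alpha=\infty$ we cover arbitrarily small errors.

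**Theorem 2.** *For all sufficiently large $n$ and all $\epsilon,\delta>0$ below an absolute constant:*

- *estimating $H_\infty(\rho)$ within additive error $\epsilon$ takes $\Theta(n^{3/2}/\epsilon)$ queries;*
- *estimating $\lambda_{\max}(\rho)$ within additive error $\delta$ takes $\Theta(\min\{\sqrt n/\delta,\ \delta^{-3/2}\})$ queries.*

Up to logarithms, the upper bounds in Theorem 2 also follow by nesting phase estimation inside maximum finding. The main content is that this product of costs cannot be avoided.

| Order | Previous lower bound | Previous upper bound | This paper |
|---|---|---|---|
| integer $\alpha\ge3$ | $\Omega(n^{1-\frac1\alpha}/\epsilon^{\frac1\alpha})$ [6] | $\widetilde{\mathcal O}(n^{\frac32-\frac3{2\alpha}}/\epsilon)$ [3] | $\Theta(n^{\frac32-\frac3{2\alpha}}/\epsilon^{\frac3{2\alpha}})$ |
| non-integer $\alpha>3$ | $\widetilde\Omega(n/\epsilon^{\frac1{2\alpha}})$ [5] | $\widetilde{\mathcal O}(n^{\frac32-\frac3{2\alpha}}/\epsilon)$ [3], [4] | $\Theta(n^{\frac32-\frac3{2\alpha}}/\epsilon^{\frac3{2\alpha}})$ |

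*Table I. Query complexity of $H_\alpha(\rho)$ for $n^{-1/4}\le\epsilon\le\epsilon_\alpha$.*

**Techniques.** Our hard instances have a flat spectrum with either one spike of size $5\sigma$ or two spikes of sizes $3\sigma$ and $4\sigma$. The squared spike sizes have the same sum, while the cubes do not. Regard the purification as a matrix $M$. Forward queries multiply by entries of $M$, so they preserve holomorphic functions of $M$. Inverse queries can leave this space. We choose the laws of the spikes so that the amount that leaves is an explicit sum of residues. For $\sigma\ge1/n$, its amplitude is $\mathcal O(\sigma^{3/2})$ per query.

The algorithm estimates $\operatorname{Tr}(\rho/q)^\alpha$ modulo $2\pi$ for decreasing values of $q$. It evolves about $1/q$ copies of the purification together, at a cost that scales with the square root of their number. Eigenvalues much larger than $q$ would require more copies. However, multiplicities are integers, so the contribution of each such eigenvalue can first be reduced modulo $2\pi$. As in the variable-time method of [1], only these rare eigenvalues receive a precise measurement.

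**Related work.** We use the access model of [1], [2].

**Definition 1 (Purified query access).** The oracle is any unitary $U$ with
$$U|\mathbf 0\rangle=\psi=\sum_i\sqrt{p_i}\,|\phi_i\rangle_A|\psi_i\rangle_B,\qquad \operatorname{Tr}_A|\psi\rangle\langle\psi|=\rho,$$
where the sum is a Schmidt decomposition. A query applies $U$ or $U^\dagger$, possibly controlled. The complex conjugate and the transpose of $U$ are not provided.

At constant precision, the complexity in this model is known to be $\widetilde\Theta(n^{1/2+1/(2\alpha)})$ for $0<\alpha<1$. It is $\widetilde\Theta(n)$ for $\alpha=1$ and for non-integer $1<\alpha<3$ [1]–[5]. The lower bounds use sample-to-query lifting [7], [8].

Our lower bound uses the negative-weight adversary method [10] for unitary oracles [11]. Belovs and Rosmanis [12] combined that method with representation theory to study state-generating oracles. The closest earlier ensembles are those of Fanizza, O'Donnell, and Wadhwa [13], who proved sample lower bounds using products of random projectors with explicit tensor moments.

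The algorithm uses the catalyst construction of Belovs and Yolcu [14], the swap interaction of Lloyd, Mohseni, and Rebentrost [15], and Kitaev's iterative phase estimation [16]. Charging a second moment rather than an operator norm is in the spirit of Kothari and O'Donnell [17].

**Open questions.**

- For finite $\alpha\ge3$, what is the complexity when $\epsilon$ is below the range of our algorithm?
- What changes if conjugate queries [8] are allowed? Our lower bound does not cover them.
- Can the algorithms be made gate efficient? We count only queries.

**Organization.** Section II collects tools. Sections III and IV give the main algorithm and the main lower bound. Section V proves Theorem 1, and Section VI proves Theorem 2. Two proofs are deferred to the appendices.

**Notation.** Logarithms have base 2, and inner products are conjugate-linear in the first argument. We write $a\lesssim b$ for $a=\mathcal O(b)$, and $a\asymp b$ for $a=\Theta(b)$. Constants may depend on $\alpha$, except in Sections IV and VI, where they are absolute.

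## II. Preliminaries

### A. Evolution driven by the oracle

Let $\mathcal H=\mathcal H_A\otimes\mathcal H_B$, adjoin an orthogonal unit vector $|\bot\rangle$, and put $\zeta=(|\bot\rangle+\psi)/\sqrt2$. One controlled query prepares $\zeta$, and two implement $R=2|\zeta\rangle\langle\zeta|-I$. We allow infinite-dimensional workspaces. This is harmless, because finitely many queries reach only a finite-dimensional subspace.

Fix a set of admissible oracles. A *segment of cost $C$* assigns to each of them a continuously differentiable curve of unit vectors $\xi(t)$, $0\le t\le1$, such that
$$i\,\xi'(t)=(\langle\zeta|\otimes I)\,J(\zeta\otimes\xi(t)),\qquad \|J(\zeta\otimes\xi(t))\|\le C.$$
Here $J$ is a symmetric operator, possibly unbounded, that does not depend on the oracle.

**Lemma 1.** *Suppose that finitely many oracle-independent unitaries and segments of total cost $C$ carry a fixed vector to $\xi_{\rm out}$. Then $\mathcal O(1+C/\eta^2)$ queries prepare $\zeta\otimes\xi_{\rm out}$ within distance $\eta$.*

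The proof is in Appendix A.

### B. Coherent states

For a vector $z$ in a Hilbert space, the coherent state in the symmetric Fock space is
$$|z\rangle=e^{-\|z\|^2/2}\bigoplus_{m\ge0}\frac{z^{\otimes m}}{\sqrt{m!}}.$$
The annihilation operators satisfy $a(y)|z\rangle=\langle y,z\rangle|z\rangle$ and $[a(y),a^\dagger(y)]=\|y\|^2$. Displacement by $y$ acts as
$$e^{a^\dagger(y)-a(y)}|z\rangle=e^{i\operatorname{Im}\langle z,y\rangle}|z+y\rangle.\tag{1}$$

### C. Representations of the general linear group

A *signature* is a nonincreasing vector $\mu\in\mathbb Z^n$. It labels an irreducible rational representation $\pi_\mu$ of $GL_n(\mathbb C)$ on a space $\mathcal V_\mu$ of dimension $D_\mu$, unitary on $U(n)$. Write $c_k=c_k(\mu)=\mu_k+1-k$. The Pieri rule states that
$$\mathcal V_\mu\otimes\mathbb C^n=\bigoplus_k\mathcal V_{\mu+e_k},\qquad \mathcal V_\mu\otimes(\mathbb C^n)^*=\bigoplus_k\mathcal V_{\mu-e_k}.$$
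Terms whose labels are not signatures are always omitted. The operator $\sum_{a,b}d\pi_\mu(e_{ab})\otimes e_{ba}$ acts on $\mathcal V_{\mu+e_k}$ as the scalar $c_k$.

The numbers $Q_\mu(k)=D_{\mu+e_k}/(nD_\mu)$ form a probability distribution, an analogue of Kerov's transition measure [18]. Weyl's formula $D_\mu\propto\prod_{i<j}(c_i-c_j)$ gives
$$F_\mu(z):=\prod_{k=1}^n\frac{z-c_k+1}{z-c_k}=1+n\sum_k\frac{Q_\mu(k)}{z-c_k}.\tag{2}$$
If $\mu-e_i$ is a signature, then $c_i-1$ differs from every $c_k$, and the same formula gives
$$F_\mu(c_i-1)=0,\qquad F_\mu'(c_i-1)=-nQ_{\mu-e_i}(i).\tag{3}$$
We also need the following specialization of the Weyl character formula [19]:
$$\frac{\operatorname{Tr}\pi_\mu(\operatorname{diag}(x,1,\dots,1))}{D_\mu}=\frac{(n-1)!}{(x-1)^{n-1}}\sum_{i=1}^n\frac{x^{c_i+n-1}}{\prod_{j\ne i}(c_i-c_j)}.\tag{4}$$

## III. Main Algorithm

### A. Writing a spectral sum into a phase

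A *probe* consists of a Hilbert space $\mathcal W$, vectors $w,w'\in\mathcal W$ of norm at most $s$, and a family of unitaries $G(x)$ on $\mathcal W$. The family must be a product of $\mathcal O(1)$ factors, each either a fixed unitary or $e^{-ixX}$ for a self-adjoint $X$.

The probe has *rate* $\ell(x)$ if the following holds. When $G(x)$ is applied to $w$ or to $G(x)^{-1}w'$, the vector $u$ entering any factor $e^{-ixX}$ satisfies $\|Xu\|\le\ell(x)$. The *phase* of the probe is
$$\varphi=2\sum_ip_i\operatorname{Im}\langle G(p_i)w,w'\rangle.$$

**Proposition 1.** *Suppose that every admissible input satisfies*
$$1+s^2+(1+s\lambda_{\max})\Big(\sum_ip_i\,\ell(p_i)^2\Big)^{1/2}\le C.$$
*Then $\mathcal O(C)$ queries prepare $(|0\rangle+e^{i\varphi}|1\rangle)/\sqrt2$ to any constant accuracy. Hence $\mathcal O(C)$ queries estimate $\varphi$ modulo $2\pi$ with any constant accuracy and confidence.*

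*Proof.* We use two kinds of segments in the Fock space over $\mathcal H\otimes\mathcal W$.

*Displacement by $\psi\otimes u$.* For an orthonormal basis $(e_x)$ of $\mathcal H$, take
$$J=2i\sum_x\Big(|\bot\rangle\langle e_x|\otimes a^\dagger(e_x\otimes u)-|e_x\rangle\langle\bot|\otimes a(e_x\otimes u)\Big).$$
Its compression to $\zeta$ is $i(a^\dagger(\psi\otimes u)-a(\psi\otimes u))$, which generates the displacement. Moreover,
$$\|J(\zeta\otimes|z\rangle)\|^2\le2\|u\|^2(1+2\|z\|^2).$$
The cost is $\mathcal O(1+s^2)$ when $\|u\|,\|z\|\lesssim s$.

*The evolution $|z\rangle\mapsto|e^{-i\rho\otimes X}z\rangle$.* Let $J$ vanish on $|\bot\rangle$. Otherwise, on the $m$-particle sector, let
$$J=2\sum_{l=1}^m\mathrm{Swap}_{0l}\,X_l.$$
Here $\mathrm{Swap}_{0l}$ exchanges the $B$ registers of $\zeta$ and of particle $l$. The compression to $\zeta$ is $\sum_l\rho_lX_l$, which generates the required evolution.

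Suppose that $z=\sum_i\sqrt{p_i}|\phi_i\rangle|\psi_i\rangle\otimes w_i$, and expand $\|J(\zeta\otimes|z\rangle)\|^2$ as a double sum over particles. In each diagonal term the swaps cancel. Each off-diagonal term contains a 3-cycle on the $B$ registers. Summing over $m$ gives
$$\|J(\zeta\otimes|z\rangle)\|^2=2\sum_ip_i\|Xw_i\|^2+2\sum_ip_i^3\langle w_i,Xw_i\rangle^2.$$
If $\|w_i\|\le2s$ and $\|Xw_i\|\le2\ell(p_i)$, the cost is $\mathcal O(C)$.

Fixed unitaries on $\mathcal W$ can be applied to all particles for free. We can therefore apply $G=G(\rho)$ and its inverse. Abbreviate $\psi\otimes w$ by $y$ and $\psi\otimes w'$ by $y'$, and move the coherent state around the loop
$$0\to y\to Gy\to Gy+y'\to y+G^{-1}y'\to G^{-1}y'\to y'\to0.$$
By the definition of the rate, every segment meets the bounds above. By (1), the third and fifth moves each contribute the phase $\operatorname{Im}\langle Gy,y'\rangle$, and the other moves contribute none. So the loop multiplies the vacuum by $e^{i\varphi}$. Control the loop on a qubit in the state $|+\rangle$ and apply Lemma 1. ∎

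### B. Smooth functions

**Lemma 2.** *Let $g(x)=\int e^{ix\tau}\hat g(\tau)\,d\tau$ be real, with $\int(1+\tau^2)|\hat g|<\infty$. There is a probe with phase $\sum_ip_ig(p_i)$, with $s^2=\int|\hat g|$, and with constant rate $(\int\tau^2|\hat g|)^{1/2}$.*

*Proof.* Take $\mathcal W=L^2(\mathbb R)$ and let $G(x)$ multiply by $e^{-ix\tau}$. Put $w=|\hat g|^{1/2}$ and $w'=\frac i2\hat g/|\hat g|^{1/2}$, with $w'=0$ where $\hat g=0$. Then $\langle G(x)w,w'\rangle=\frac i2g(x)$. ∎

### C. Large eigenvalues

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

**Lemma 3.** *Let $0<q\le1$ and $K\ge1$, and put $h(x)=(x/q)^\alpha(1-\chi(x/q))$. There is a random probe with $s^2=5/q$ such that, whenever $\operatorname{Tr}(\rho/q)^\alpha\le K$:*

- *its rate satisfies $(\sum_ip_i\ell(p_i)^2)^{1/2}\lesssim q^{-3/2}+K^{3/2}/q$;*
- *with probability at least $0.99$, its phase is within $0.1$ of $\sum_ih(p_i)$ modulo $2\pi$.*

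*Proof.* **Construction.** Choose $\beta$ uniformly from $[\pi/2,3\pi/2]$. Let $[t]$ denote the representative of $t$ modulo $2\pi$ in $(\beta-2\pi,\beta]$. Define $g(x)=[h(x)]/x$ for $x>q$ and $g(x)=0$ otherwise, so that $|g|\le s^2$.

Let $\Delta=\eta q/K$ for a small constant $\eta\le1/8$. Define $\theta(y)\in[-\pi/6,\pi/6]$ by
$$2s^2\sin\theta(y)=\frac1{2\Delta}\int_{y-\Delta}^{y+\Delta}g.$$
This function is $\mathcal O(1/\Delta)$-Lipschitz and vanishes for $y\le7q/8$.

Let $\mathcal W=L^2(\mathbb R)\otimes\mathbb C^2\otimes L^2(\mathbb R)$ hold a coarse pointer $y_1$, a flag, and a fine pointer $y_2$. Put $X_j=-i\partial_{y_j}$. Fix a smooth unit vector $\omega$ supported in $[-1,1]$, and write $\omega_a=a^{-1/2}\omega(\cdot/a)$.

Let $\mathrm{Rot}$ rotate the flag through a smooth, $\mathcal O(1/q)$-Lipschitz angle that is $0$ for $y_1\le q/4$ and $\pi/2$ for $y_1\ge q/2$. Set
$$w=w'=s\,\omega_{q/8}\otimes|0\rangle\otimes\omega_\Delta,$$
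$$E(x)=e^{-ix|1\rangle\langle1|\otimes X_2}\,\mathrm{Rot}\,e^{-ixX_1},\qquad G(x)=E(x)^{-1}e^{-i\theta(y_2)}E(x).$$

**Correctness.** If $x\ge5q/8$, then $E(x)$ sets the flag with certainty and shifts $y_2$ by $x$. If $0\le x<5q/8$, then $y_2\le3q/4$ whether or not it is shifted, and so $\theta(y_2)=0$. In both cases
$$2\operatorname{Im}\langle G(x)w,w\rangle=\mathbb E\,g(x+Y),$$
where $|Y|\le2\Delta$ and the law of $Y$ depends on neither $x$ nor $\beta$.

An eigenvalue $p_i\le3q/4$ contributes zero both to $\varphi$ and to $\sum_i[h(p_i)]$. For a larger eigenvalue and $x=p_i+Y$,
$$\big|p_ig(x)-[h(p_i)]\big|\le2\Delta s^2+\big|[h(x)]-[h(p_i)]\big|.$$
An interval of length $t$ contains at most $t/\pi$ points of $\beta+2\pi\mathbb Z$ in expectation. Hence $\mathbb E_\beta|[a]-[b]|\le3|a-b|$. Also $|h(x)-h(p_i)|\lesssim(\Delta/q)(p_i/q)^{\alpha-1}$. Therefore
$$\mathbb E_\beta\Big|\varphi-\sum_i[h(p_i)]\Big|\lesssim\frac\Delta q\sum_{p_i>3q/4}(p_i/q)^\alpha\le\eta.$$
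For small $\eta$, Markov's inequality proves the claim about the phase.

**Complexity.** The inverse of $G$ has the same form with $-\theta$ in place of $\theta$, so it suffices to follow $w$ through either product. Initially $\|X_1w\|\lesssim s/q$ and $\|X_2w\|\lesssim s/\Delta$.

Only $\mathrm{Rot}^{\pm1}$ fails to commute with $X_1$, and the commutator has norm $\mathcal O(1/q)$. Only $e^{\pm i\theta}$ fails to commute with $X_2$, and the commutator has norm $\mathcal O(1/\Delta)$. For $x\le q/8$ the flag is never set. Thus
$$\ell(x)\lesssim s/q+(s/\Delta)\,\mathbf 1[x>q/8].$$
Since $\sum_{p_i>q/8}p_i\le8^{\alpha-1}qK$, the bound on the rate follows. ∎

## IV. Main Lower Bound

Throughout this section, $n$ is sufficiently large and $0<\sigma\le n^{-2/3}$. Put
$$\kappa=1+\frac1{n\sigma},\qquad T=\frac1{\sigma\sqrt{\sigma+1/n}},\qquad\text{so that}\qquad T^{-2}=\kappa\sigma^3.$$

### A. The hard ensembles

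For $v>0$, let $Y_v=I+(\sqrt x-1)uu^\dagger$. Here $u$ is a uniformly random unit vector in $\mathbb C^n$, and $x>1$ is independent of $u$ with density proportional to $(x-1)^{n-1}x^{-v-n-1}$.

Let $\mathcal S_0=\{1/(5\sigma)\}$ and $\mathcal S_1=\{1/(3\sigma),1/(4\sigma)\}$. Ensemble $b\in\{0,1\}$ is the law of
$$M=\Big(\prod_{v\in\mathcal S_b}\frac{Y_v}{\sqrt{1+1/v}}\Big)U_0,$$
where $U_0$ is a Haar unitary and all factors are independent. This law is invariant under left and right multiplication by unitaries.

Identify $\mathcal H$ with the space of $n\times n$ matrices. Let $\psi=M/\|M\|_F$, and take the oracle
$$U=I-(|\bot\rangle-\psi)(|\bot\rangle-\psi)^\dagger.$$
It is self-inverse and maps $|\bot\rangle$ to $\psi$. Embed $\mathbb C|\bot\rangle\oplus\mathcal H$ in $\mathbb C^{n+1}\otimes\mathbb C^{n+1}$ with $|\bot\rangle=|0\rangle|0\rangle$. Then $U$ satisfies Definition 1 in dimension $n+1$. This shift by one affects none of our asymptotic bounds.

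**Proposition 2.** *An algorithm that outputs $b$ with probability at least $0.6$ on ensemble $b$, for both values of $b$, makes $\Omega(T)$ queries.*

We first describe the spectra.

**Lemma 4.** *With probability $1-o(1)$ as $n\to\infty$, uniformly in $\sigma$, the nonzero spectrum of $\rho$ is proportional to*

- *$(1+z_5,1,\dots,1)$ in ensemble $0$, and*
- *$(1+z_4,1+z_3,1,\dots,1)$ in ensemble $1$,*

*where $|z_a/(n\sigma)-a|\le0.05$.*

*Proof.* The variable $y=x-1$ is a ratio of independent Gamma variables with shapes $n$ and $v+1$. Since $v\ge n^{2/3}/5$, we have $yv/n\to1$ in probability. This handles ensemble $0$.

In ensemble $1$, let $(y_3,u_3)$ and $(y_4,u_4)$ describe the two factors. Put $\omega=|\langle u_3,u_4\rangle|^2$, which has mean $1/n$. Computing the trace and determinant on the span of $u_3,u_4$ gives
$$z_3+z_4=y_3+y_4+y_3y_4\omega,\qquad z_3z_4=y_3y_4(1-\omega).$$
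Both $\omega$ and $n\sigma\omega$ tend to zero in probability. Thus $z_3/(n\sigma)$ and $z_4/(n\sigma)$ have sum tending to $7$ and product tending to $12$. ∎

### B. Holomorphic functions of the purification

Let $\mathcal L_b$ be the $L^2$ space of ensemble $b$. We omit $b$ when it is fixed. The group $U(n)\times U(n)$ acts on $\mathcal H$ by left and right multiplication, and hence acts unitarily on $\mathcal L$ and $\mathcal L\otimes\mathcal H$. We repeatedly use the fact that an equivariant map sends inequivalent irreducible subspaces to orthogonal subspaces.

Let $\mathcal P_\mu\cong\mathcal V_\mu^*\otimes\mathcal V_\mu$ be the span of the entries of $\pi_\mu(M)$. Write $\|\cdot\|_*$ for the $L^2$ norm when $M$ is a Haar unitary. Schur orthogonality gives, for $f\in\mathcal P_\mu$,
$$\|f\|^2=N_\mu\|f\|_*^2,\qquad N_\mu=\mathbb E\operatorname{Tr}\pi_\mu(MM^\dagger)/D_\mu.$$

The weights $N_\mu$ can be computed exactly. By Schur's lemma, $\mathbb E\,\pi_\mu(Y_v^2)$ is a scalar. Integrating (4) shows that it is finite for $\mu_1<v+1$. Up to a factor independent of $\mu$, it equals
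$$\sum_i\frac1{(v+1-c_i)\prod_{j\ne i}(c_i-c_j)}=\prod_i\frac1{v+1-c_i}.$$
These scalars multiply over the independent factors of $M$. Consequently,
$$\frac{N_{\mu+e_k}}{N_\mu}=W_b(c_k),\qquad W_b(c):=\prod_{v\in\mathcal S_b}\frac{1+1/(v-c)}{1+1/v}.\tag{5}$$

Call $\mu$ *safe* if $\mu_1\le1/(10\sigma)$. For all $c\le1/(10\sigma)$ we have $\frac12\le W_b(c)\le2$ and $|W_b''(c)|\lesssim\sigma^3$. Also $W_b(0)=1$ and
$$W_b'(0)=\sum_{v\in\mathcal S_b}\frac1{v(v+1)}=25\sigma^2+\mathcal O(\sigma^3).$$
So in this range both ensembles satisfy
$$W_b(c)=1+25\sigma^2c+\mathcal O\big(\sigma^3(1+c^2)\big).\tag{6}$$

Define equivariant maps on scalar functions $f$ and $\mathcal H$-valued functions $g$ by
$$(Vf)(M)=f(M)\,M/\sqrt n,\qquad (V^\dagger g)(M)=\langle M,g(M)\rangle/\sqrt n.$$
For $f\in\mathcal P_\mu$, the Pieri rule gives $Vf=\sum_kV_kf$ with $V_kf\in\mathcal P_{\mu+e_k}\otimes\mathcal H$, and
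$$\|V_kf\|_*^2=Q_\mu(k)\|f\|_*^2.\tag{7}$$
Indeed, the ratio of the two norms is constant by Schur's lemma, and summing over the entries of $\pi_\mu$ determines it.

The key fact is that $V^\dagger$ almost preserves holomorphic functions.

**Lemma 5.** *Let $\mathcal A$ be a finite set of safe signatures, and let $g\in\bigoplus_{\nu\in\mathcal A}\mathcal P_\nu\otimes\mathcal H$. The distance in $\mathcal L$ from $V^\dagger g$ to $\sum_{\nu\in\mathcal A}\sum_i\mathcal P_{\nu-e_i}$ is $\mathcal O(\|g\|/T)$.*

The proof is in Appendix B.

### C. A slowly varying cutoff

The *boxes* of $\mu$ are the pairs $(i,j)$ with $0<j\le\mu_i$, which have sign $+$, and those with $\mu_i<j\le0$, which have sign $-$. A box has *content* $c=j-i$. Passing from $\mu$ to $\mu+e_k$ adds a positive box or removes a negative box, in either case of content $c_k$. Define
$$\Phi(\mu)=\sum_{\text{boxes of }\mu}\left(\frac1T+\frac{c^2+|c|^3/n}{\kappa^2T^2}\right),\qquad\gamma_\mu=\max\{0,\,1-10^6\Phi(\mu)\}.$$
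Let $\mathcal A$ be the finite support of $\gamma$. Let $\mathcal B$ consist of $\mathcal A$ and all signatures $\nu-e_i$ with $\nu\in\mathcal A$. We write $\mathbb E_k$ for expectation under $Q_\mu$.

**Lemma 6.** *For $\mu\in\mathcal B$, the signatures $\mu$ and $\mu+e_k$ are safe, and*
$$|\mathbb E_kc_k|\lesssim T/n,\qquad\mathbb E_kc_k^4\lesssim\kappa^2T^2,\qquad\mathbb E_k(\gamma_{\mu+e_k}-\gamma_\mu)^2\lesssim T^{-2}.$$

*Proof.* Let $\mu\in\mathcal A$ be nonzero, and put $l=\max\{\mu_1,-\mu_n\}-1$. Looking only at the first or last row gives
$$\frac{l^3}3+\frac{l^4}{4n}\le10^{-6}\kappa^2T^2=10^{-6}\Big(\sigma^{-3}+\frac{\sigma^{-4}}n\Big).$$
Hence $l\le1/(20\sigma)$, which proves safety. It also shows that, for $\mu\in\mathcal B$, all box contents and all $c_k$ are $\mathcal O(n+1/\sigma)=\mathcal O(n\kappa)$ in absolute value.

One such box contributes $1/T+\mathcal O(\sigma(1+n\sigma)^2)=\mathcal O(1)$ to $\Phi$. Therefore $\Phi\lesssim1$ on $\mathcal B$. The signed sums $t_j=\sum_{\rm boxes}\pm c^j$ then satisfy
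$$|t_0|\lesssim T,\qquad|t_1|\lesssim n\kappa T,\qquad|t_2|+|t_3|/n\lesssim\kappa^2T^2.$$

Changing $\mu$ one box at a time in (2) gives
$$F_\mu(z)=\Big(1+\frac nz\Big)\prod_{\rm boxes}\big(1-(z-c)^{-2}\big)^{\mp1}.$$
Comparing the coefficients of $z^{-2}$ and $z^{-5}$ with the right side of (2), we obtain
$$\mathbb E_kc_k=\frac{t_0}n,\qquad\mathbb E_kc_k^4=3t_2+\frac{t_0+t_0^2}2+\frac{4t_3+2t_1+2t_0t_1}n.$$
This proves the first two bounds. The third follows from the second, because
$$|\gamma_{\mu+e_k}-\gamma_\mu|\lesssim\frac1T+\frac{c_k^2}{\kappa T^2}.\qquad∎$$

### D. Proof of Proposition 2

Let $\widehat V:\mathcal L\to\mathcal L\otimes\mathcal H$ be multiplication by the unit vector $\psi$. Let $\Pi$ be the orthogonal projection onto $\mathcal P_{\mathcal B}=\bigoplus_{\mu\in\mathcal B}\mathcal P_\mu$.

**Normalization.** Let $f\in\mathcal P_\mu$ with $\mu\in\mathcal B$. By (5) and (7), the projection of $V^\dagger Vf=(\|M\|_F^2/n)f$ onto $\mathcal P_\mu$ is $\mathbb E_kW(c_k)\,f$. By equivariance and Lemma 5, the remainder has norm $\mathcal O(\|f\|/T)$. By (6) and Lemma 6,
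$$|\mathbb E_kW(c_k)-1|\lesssim\sigma^2T/n+\sigma^3\kappa T\lesssim1/T.$$
Different $\mu$ give orthogonal vectors, so
$$\big\|(\|M\|_F^2/n-1)f\big\|\lesssim\|f\|/T\qquad\text{for all }f\in\mathcal P_{\mathcal B}.$$
Pointwise, $\|\psi-M/\sqrt n\|\le\big|\|M\|_F^2/n-1\big|$. Hence $\widehat V-V$ has norm $\mathcal O(1/T)$ on $\mathcal P_{\mathcal B}$, and $\widehat V^\dagger-V^\dagger$ has norm $\mathcal O(1/T)$ on $\mathcal P_{\mathcal B}\otimes\mathcal H$.

**The adversary operator.** Define $\Gamma:\mathcal L_1\to\mathcal L_0$ by
$$\Gamma f=\gamma_\mu\sqrt{N^{(1)}_\mu/N^{(0)}_\mu}\;f\qquad(f\in\mathcal P_\mu,\ \mu\in\mathcal A),$$
and let it vanish on the orthogonal complement of these spaces. Then $\|\Gamma\|\le1$, and $\Gamma$ fixes the constant function $1$. Its adjoint has the same definition with the ensembles exchanged. We claim that
$$\big\|\widehat V_0\Gamma-(\Gamma\otimes I)\widehat V_1\big\|\lesssim1/T.\tag{8}$$

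On the range of $I-\Pi$, the first term vanishes. The adjoint of the second term is $(I-\Pi)\widehat V_1^\dagger(\Gamma^\dagger\otimes I)$. Its norm is $\mathcal O(1/T)$ by the normalization step and Lemma 5.

On the range of $\Pi$, we may replace $\widehat V$ by $V$ at a cost of $\mathcal O(1/T)$. For a unit vector $f\in\mathcal P_\mu\subset\mathcal L_1$ with $\mu\in\mathcal B$, equations (5)–(7) and Lemma 6 give
$$\begin{aligned}\|V\Gamma f-(\Gamma\otimes I)Vf\|^2&=\mathbb E_k\Big(\gamma_\mu\sqrt{W_0(c_k)}-\gamma_{\mu+e_k}\sqrt{W_1(c_k)}\Big)^2\\&\lesssim T^{-2}+\sigma^6\kappa^2T^2=2T^{-2}.\end{aligned}$$
The error vectors for different $\mu$ are orthogonal. This proves (8), and the same proof works with the ensembles exchanged.

**Progress of an algorithm.** On ensemble $b$ the oracle acts as $U_b=I-Z_bZ_b^\dagger$, where $Z_bf=f\otimes|\bot\rangle-\widehat V_bf$ and $\|Z_b\|=\sqrt2$. Omitting identity factors,
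$$Z_0Z_0^\dagger\Gamma-\Gamma Z_1Z_1^\dagger=Z_0(Z_0^\dagger\Gamma-\Gamma Z_1^\dagger)+(Z_0\Gamma-\Gamma Z_1)Z_1^\dagger.$$
The two versions of (8) therefore give $\|U_0\Gamma-\Gamma U_1\|\lesssim1/T$. The same bound holds for controlled queries, and inverse queries coincide with forward queries.

Defer all measurements. Regard the state of the algorithm on ensemble $b$, as a function of $M$, as a unit vector $\Psi_b$ in $\mathcal L_b$ tensored with the algorithm's registers. The quantity $\langle\Psi_0,(\Gamma\otimes I)\Psi_1\rangle$ starts at $1$. Oracle-independent unitaries preserve it, and each query changes it by $\mathcal O(1/T)$.

Let $a_0\le0.4$ and $a_1\ge0.6$ be the probabilities of output $1$. Splitting according to the output bounds the final absolute value by
$$\sqrt{a_0a_1}+\sqrt{(1-a_0)(1-a_1)}<0.98.$$
So $\Omega(T)$ queries are necessary. ∎

## V. Rényi Entropy Estimation ($\alpha\ge3$)

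### A. Upper bound

**Theorem 3.** *Fix $\alpha\ge3$. Suppose that $\rho$ has rank at most a known $r$, and let $r^{-(\alpha-1)/(3\alpha-1)}\le\epsilon\le1$. Then $H_\alpha(\rho)$ can be estimated within $\epsilon$, with probability $2/3$, using $\mathcal O(r^{\frac32-\frac3{2\alpha}}/\epsilon^{\frac3{2\alpha}})$ queries.*

*Proof.* **One scale.** Let $g_0(x)=|x|^{\alpha-1}\chi(|x|)$. We claim that $\int(1+\tau^2)|\hat g_0|<\infty$. For $\alpha=3$, the function is smooth and compactly supported. For $\alpha>3$, write
$$g_0(x)=\sum_{j\ge0}2^{-j(\alpha-1)}g_1(2^jx),\qquad g_1(x)=|x|^{\alpha-1}\big(\chi(|x|)-\chi(2|x|)\big).$$
Here $g_1$ is smooth and compactly supported, so the integral is $\mathcal O(\sum_j2^{-j(\alpha-3)})$.

Apply Lemma 2 to $g(x)=q^{-1}g_0(x/q)$. The resulting probe has phase $\sum_i(p_i/q)^\alpha\chi(p_i/q)$, with $s^2\lesssim1/q$ and rate $\mathcal O(q^{-3/2})$. Lemma 3 supplies the rest of the power sum.

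Suppose that $\operatorname{Tr}(\rho/q)^\alpha\le K$, so that $\lambda_{\max}\le K^{1/\alpha}q$. Apply Proposition 1 to both probes and add the results. This estimates $\operatorname{Tr}(\rho/q)^\alpha$ modulo $2\pi$, within $1/2$ and with probability $0.9$, using
$$\mathcal O\Big(\big(q^{-3/2}+K^{3/2}q^{-1}\big)\big(1+K^{1/\alpha}\sqrt q\big)\Big)\tag{9}$$
queries.

**Construction and correctness.** Let $P=\operatorname{Tr}\rho^\alpha\in[r^{1-\alpha},1]$. Put $K=5/\epsilon$ and $j^*=\lceil\log(3r^{\alpha-1}/\epsilon)\rceil$. We maintain estimates with $|x_j-2^jP|\le1/2$, starting from $x_0=1/2$. For $j=1,\dots,j^*$:

1. Run the procedure above with $q=2^{-j/\alpha}$, and lift its output to the representative nearest $2x_{j-1}$.
2. Let $x_j$ be the median of $\mathcal O(1+j^*-j)$ such runs.
3. If $x_j\ge2/\epsilon$, stop and output $\frac1{1-\alpha}\log(2^{-j}x_j)$.

Suppose that all earlier stages succeeded. Then $|2^jP-2x_{j-1}|\le1$, so the promise $2^jP\le K$ holds. A successful run is also lifted correctly, since $1+1/2<\pi$. We choose the repetitions so that stage $j$ fails with probability at most $2^{j-j^*}/6$. All stages then succeed with probability at least $2/3$.

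In that case the algorithm stops by stage $j^*$, and at the stopping stage $|2^jP/x_j-1|\le\epsilon/4$. The entropy error is therefore at most $\epsilon$.

**Complexity.** Every term in the expansion of (9) is a negative power of $q$. The total cost is thus within a constant factor of (9) at
$$q^*=2^{-j^*/\alpha}\asymp(\epsilon r^{1-\alpha})^{1/\alpha}.$$
The hypothesis on $\epsilon$ gives $q^*\lesssim\epsilon^3$. Hence $K^{1/\alpha}\sqrt{q^*}\le K^{3/2}\sqrt{q^*}\lesssim1$, and the total cost is $\mathcal O((q^*)^{-3/2})$. ∎

### B. Lower bound

**Theorem 4.** *Fix $\alpha\ge3$. For sufficiently large $n$ and $C_\alpha/n\le\epsilon\le1/(25(\alpha-1))$, estimating $H_\alpha(\rho)$ within $\epsilon$ with probability $2/3$ requires $\Omega(n^{\frac32-\frac3{2\alpha}}/\epsilon^{\frac3{2\alpha}})$ queries.*

*Proof.* Choose $\sigma$ so that
$$L:=(4.9\,n\sigma)^\alpha=25(\alpha-1)\epsilon n.$$
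Since $L\le n$, we have $\sigma\le n^{-2/3}$. For a large enough $C_\alpha$, we also have $n\sigma\ge20$.

Let $\rho_0,\rho_1$ be any states with the spectra in Lemma 4. Then $1+z_5\ge4.9n\sigma$, $1+z_4\le4.1n\sigma$, and $1+z_3\le3.1n\sigma$. The normalizing constants satisfy $n+z_5\le n+z_3+z_4$. Moreover, $3.1^\alpha+4.1^\alpha\le0.84\cdot4.9^\alpha$ for $\alpha\ge3$. Thus
$$\frac{\operatorname{Tr}\rho_0^\alpha}{\operatorname{Tr}\rho_1^\alpha}\ge\frac{n-1+L}{n-2+0.84L}\ge1+\frac L{12n}.$$
Since $\log(1+x)\ge x$ on $[0,1]$, we get $H_\alpha(\rho_1)-H_\alpha(\rho_0)\ge25\epsilon/12>2\epsilon$.

Thresholding an estimate therefore identifies the ensemble with probability $2/3-o(1)$. Proposition 2 gives the lower bound $\Omega(\sigma^{-3/2})$, and $\sigma\asymp(\epsilon n)^{1/\alpha}/n$. ∎

## VI. Applications

We now prove Theorem 2.

### A. Upper bounds for the largest eigenvalue and min-entropy

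Fix $q\in(0,1]$ and let $\lambda^*=\max\{q,\lambda_{\max}\}$. We estimate $\lambda^*$ within $\delta/2$ using $\mathcal O(q^{-1/2}/\delta)$ queries.

Maintain an interval $[a,a+3d]$ containing $\lambda^*$, starting with $[q,q+1]$. Fix a smooth function $f\ge0$ supported in $[1,4]$ and equal to $1$ on $[2,3]$. Draw $\vartheta$ uniformly from $[0,2\pi]$, and apply Lemma 2 to
$$g(x)=\frac{\vartheta}{a+2d}\,f\Big(\frac{x-a}d\Big).$$
The phase is $\vartheta S$, where $S$ does not depend on $\vartheta$. If $\lambda^*\le a+d$, then $S=0$. If $\lambda^*\ge a+2d$, then $S\ge1$, so $\mathbb E\cos(\vartheta S)\le1/(2\pi)$.

Measuring the qubit from Proposition 1 in the basis $|\pm\rangle$ distinguishes these two cases with constant bias. We then discard the upper third or the lower third of the interval, respectively. If neither case holds, either choice is valid.

The probe has $s^2\lesssim1/(a+2d)$ and rate $\mathcal O(q^{-1/2}/d)$. Also $\lambda_{\max}\le\min\{1,a+3d\}$, so $s\lambda_{\max}\lesssim1$. One test therefore costs $\mathcal O(q^{-1/2}/d)$. These costs grow geometrically, and repeating the test $\mathcal O(1+j)$ times when $j$ stages remain gives the claimed total.

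Since $\lambda_{\max}\ge1/n$, the choice $q=\max\{1/n,\delta/2\}$ proves the bound for $\lambda_{\max}$. Taking $\delta=\epsilon/(4n)$ proves the bound for $H_\infty$.

### B. Matching lower bounds

Take $\sigma\le1/n$ in Lemma 4, and let $m(y)=(1+y)/(n+y)$. The largest eigenvalue is at least $m(4.9n\sigma)$ in ensemble $0$. It is at most $m(4.1n\sigma)\le5.1/n$ in ensemble $1$. For large $n$, these values differ by at least $\sigma/2$, so their ratio is at least $1+n\sigma/11$. By Proposition 2, distinguishing the ensembles takes $\Omega(\sqrt n/\sigma)$ queries.

For min-entropy, choose $\sigma=23\epsilon/n$. For the largest eigenvalue, choose $\sigma=5\delta$ and use the ensembles of size $\min\{n-1,\lfloor1/(5\delta)\rfloor\}$. In each case the gap exceeds twice the allowed error. This completes the proof of Theorem 2. ∎

## Appendix A. Proof of Lemma 1

Consider a segment of cost $C_0>0$. Put $a(t)=\zeta\otimes\xi(t)$ and $j(t)=(I-|\zeta\rangle\langle\zeta|)Ja(t)$. Then $Ra=a$ and $Rj=-j$. Mark the objects belonging to a second oracle with tildes. The symmetry of $J$ gives
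$$\frac d{dt}\langle a,\tilde a\rangle=i\langle a,\tilde j\rangle-i\langle j,\tilde a\rangle.$$
Let $v(t)=\sqrt{C_0}\,a-\frac{i}{2\sqrt{C_0}}\,j$. The right side equals $\langle Rv,\tilde R\tilde v\rangle-\langle v,\tilde v\rangle$, and $\|v(t)\|^2\le5C_0/4$.

Combine the vectors $v(t)$, over all times and segments, into one vector $v$ in a direct sum of $L^2$ spaces. Then $\|v\|^2\le5C/4$. Oracle-independent unitaries preserve inner products, so the two families
$$a_{\rm in}\oplus Rv\qquad\text{and}\qquad a_{\rm out}\oplus v$$
have the same Gram matrix. After enlarging the workspace, one oracle-independent unitary $S$ maps the first family to the second.

We now use the construction of [14]. Start from $N^{-1/2}(a_{\rm in}^{\oplus N}\oplus v)$. At step $l=1,\dots,N$, apply $R$ to the last summand, and then apply $S$ to the $l$-th and last summands. The result is $N^{-1/2}(a_{\rm out}^{\oplus N}\oplus v)$.

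The actual algorithm starts with the last summand equal to zero, a state that takes one query to prepare. Its output is within $2\|v\|/\sqrt N$ of $N^{-1/2}a_{\rm out}^{\oplus N}$, which is $a_{\rm out}$ tensored with a fixed vector. Take $N=\lceil5C/\eta^2\rceil$. ∎

## Appendix B. Proof of Lemma 5

Let $\Pi$ project onto the subspace in the statement. By the Pieri rule, $\mathcal P_\nu\otimes\mathcal H$ is an orthogonal sum of irreducible subspaces
$$\mathcal E_{\nu,i,j}\cong\mathcal V_{\nu-e_i}^*\otimes\mathcal V_{\nu-e_j}.$$
We bound $(I-\Pi)V^\dagger$ on each subspace, and then show that the images are orthogonal.

Apply $V$ to $\mathcal H$-valued functions coordinatewise, and let $\mathrm{Swap}$ exchange the two resulting copies of $\mathcal H$. Then
$$\langle V^\dagger g,V^\dagger g'\rangle=\langle Vg,\mathrm{Swap}\,Vg'\rangle,\tag{10}$$
because the integrands agree pointwise.

**The swap coefficient.** Fix $g\in\mathcal E_{\nu,i,j}$. Write $c_k=c_k(\nu)$ and $d_i=c_i-1$. By (7) and Schur's lemma, $V_k$ equals $\sqrt{Q_\nu(k)}\,C\otimes\overline C$ in the Haar norms, up to a phase. Here $C:\mathcal V_\nu^*\to\mathcal V_{\nu+e_k}^*\otimes\mathbb C^n$ is an isometric intertwiner. The swap factors in the same way as $S\otimes\overline S$, where $S$ exchanges two copies of $\mathbb C^n$.

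Work on $\mathcal V_{\nu+e_k}^*\otimes\mathbb C^n\otimes\mathbb C^n$. Let $X_1$ be the operator of Section II-C coupling the first factor to the second. Let $X_2$ couple the first two factors to the third. Then $X_2=SX_1S+S$, which gives the Jucys–Murphy relation (cf. [20])
$$X_2S-SX_1=I.$$
The dual of $\mathcal V_\nu$ has signature $(-\nu_n,\dots,-\nu_1)$. So, on the image of $\mathcal V_{\nu-e_i}^*$ under $C\otimes I$, the operators $X_1$ and $X_2$ have eigenvalues $-c_k-n$ and $-d_i-n$. The compression of $S$ to this image is therefore $1/(c_k-d_i)$.

The conjugate factor contributes $1/(c_k-d_j)$. From (5) and (10),
$$\frac{\|V^\dagger g\|^2}{\|g\|^2}=\sum_k\frac{Q_\nu(k)\,W(c_k)}{(c_k-d_i)(c_k-d_j)}.\tag{11}$$

**The holomorphic part.** If $i\ne j$, then $\Pi V^\dagger g=0$ by equivariance. If $i=j$, then $g=V_if$ for some $f\in\mathcal P_{\nu-e_i}$, and (5) and (7) give $\Pi V^\dagger g=Q_{\nu-e_i}(i)W(d_i)f$. Hence
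$$\frac{\|\Pi V^\dagger g\|^2}{\|g\|^2}=\mathbf 1[i=j]\,Q_{\nu-e_i}(i)\,W(d_i).\tag{12}$$

**The remainder.** The rational function
$$\frac{F_\nu(z)\,W(z)}{n(z-d_i)(z-d_j)}$$
is $\mathcal O(|z|^{-2})$ at infinity, so its residues sum to zero. By (2), its residues at the points $c_k$ sum to (11). By (3), its residues at $d_i$ and $d_j$ contribute the negative of (12). Its only other poles are those of $W$. Therefore
$$\frac{\|(I-\Pi)V^\dagger g\|^2}{\|g\|^2}=-\sum_{v\in\mathcal S_b}\frac{F_\nu(v)\operatorname{Res}_{z=v}W(z)}{n(v-d_i)(v-d_j)}.$$
The poles of $W$ are simple and at least $1/(12\sigma)$ apart, so its residues are $\mathcal O(1)$. Since $\nu$ is safe, $v-c_k\ge1/(10\sigma)$ for all $k$. Equation (2) then gives $1\le F_\nu(v)\le1+10n\sigma$. The ratio is thus
$$\mathcal O\big(\sigma^2(\sigma+1/n)\big)=\mathcal O(T^{-2}).$$

**Orthogonality.** If $i\ne j$, then $\nu$ is the coordinatewise maximum of $\nu-e_i$ and $\nu-e_j$, so this irreducible type occurs only once. It remains to consider $g=V_if$ and $g'=V_jf'$, where $f,f'\in\mathcal P_\mu$ and $i\ne j$.

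The only signature common to $Vg$ and $Vg'$ is $\mu+e_i+e_j$. By (10),
$$\langle V^\dagger g,V^\dagger g'\rangle=N_{\mu+e_i+e_j}\langle V^\dagger g,V^\dagger g'\rangle_*.$$
By the Peter–Weyl theorem, the spaces $\mathcal P_\mu$ exhaust $L^2(U(n))$. So on unitary matrices, (7) gives $V^\dagger g=Q_\mu(i)f$ and $V^\dagger g'=Q_\mu(j)f'$. Consequently,
$$\langle V^\dagger g,V^\dagger g'\rangle=N_{\mu+e_i+e_j}\,Q_\mu(i)Q_\mu(j)\langle f,f'\rangle_*.$$
On the other hand, the formula for the holomorphic part gives
$$\langle\Pi V^\dagger g,\Pi V^\dagger g'\rangle=\frac{N_{\mu+e_i}N_{\mu+e_j}}{N_\mu}\,Q_\mu(i)Q_\mu(j)\langle f,f'\rangle_*.$$
These two expressions agree by (5). Hence $(I-\Pi)V^\dagger g$ and $(I-\Pi)V^\dagger g'$ are orthogonal, and the bound on each summand extends to the whole sum. ∎

## References

[1] X. Wang, S. Zhang, and T. Li, "A quantum algorithm framework for discrete probability distributions with applications to Rényi entropy estimation," *IEEE Trans. Inf. Theory*, 2024. arXiv:2212.01571.

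[2] A. Gilyén and T. Li, "Distributional property testing in a quantum world," *ITCS*, 2020.

[3] J. Huang, C. Li, L.-F. Zhang, Y. Wu, and Y. Zhang, "Breaking the multiplicative overhead in quantum entropy estimation," arXiv:2609.40179.

[4] Z. Xiong, C. Gao, Q. Wang, and L. Li, "Towards quantum query-optimal Rényi entropy estimation," arXiv:2610.19936.

[5] Q. Wang, "A unified complexity framework for quantum property testing," arXiv:2608.02600.

[6] K. Chen, Q. Wang, and Z. Zhang, "A list of complexity bounds for property testing by quantum sample-to-query lifting," arXiv:2512.01971.

[7] Q. Wang and Z. Zhang, "Quantum lower bounds by sample-to-query lifting," *SIAM J. Comput.*, 2025.

[8] E. Tang, J. Wright, and M. Zhandry, "Conjugate queries can help," preprint, 2025.

[9] J. Acharya, I. Issa, N. V. Shende, and A. B. Wagner, "Estimating quantum entropy," *IEEE J. Sel. Areas Inf. Theory*, 2020.

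[10] P. Høyer, T. Lee, and R. Špalek, "Negative weights make adversaries stronger," *STOC*, 2007.

[11] A. Belovs, "Variations on quantum adversary," arXiv:1504.06943.

[12] A. Belovs and A. Rosmanis, "Tight quantum lower bound for approximate counting with quantum states," arXiv:2002.06879.

[13] M. Fanizza, R. O'Donnell, and C. Wadhwa, "Spectrum estimation is almost as hard as tomography," arXiv:2607.29680.

[14] A. Belovs and D. Yolcu, "One-way ticket to Las Vegas and the quantum adversary," arXiv:2301.02003.

[15] S. Lloyd, M. Mohseni, and P. Rebentrost, "Quantum principal component analysis," *Nature Physics*, 2014.

[16] A. Yu. Kitaev, "Quantum measurements and the Abelian stabilizer problem," arXiv:quant-ph/9511026.

[17] R. Kothari and R. O'Donnell, "Mean estimation when you have the source code; or, quantum Monte Carlo methods," *SODA*, 2023.

[18] S. V. Kerov, "Transition probabilities for continual Young diagrams and the Markov moment problem," *Funct. Anal. Appl.*, 1993.

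[19] V. Gorin and G. Panova, "Asymptotics of symmetric polynomials with applications to statistical mechanics and representation theory," *Ann. Probab.*, 2015.

[20] A. Okounkov and A. Vershik, "A new approach to representation theory of symmetric groups," *Selecta Math.*, 1996.
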